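# On the Price of Irreversibility in Quickest Intervention of Mutated Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quickest intervention problem of Zhang, Wei, Wang and Ying, in which an agent responds to a harmful change-point by raising an intervention level that it can never lower. We determine how much regret this restriction can cause. The change-point and the horizon are geometric, the observation distributions are positive and ordered by monotone likelihood ratio (MLR), and stricter levels cost more to run but less overall after the change. Let $N=1+H\min\{1,D\}$, where $H$ is the mean time until the process mutates or ends and $D$ is the relative entropy of the untreated mutation.

Suppose that the agent may lower the level $k$ times in expectation and raise it freely. We prove that the worst-case ratio of its optimal regret to the unrestricted optimal regret is $(1+o(1))\ln x/\ln\ln x$ as $x=N/(k+1)\to\infty$, uniformly in $k$. The upper bound holds for any number of levels and symbols. The matching example has three levels and two symbols, and satisfies the "local intervention" assumption. For a bounded number of levels and a free initial level, the law for $k=0$ also holds when the level can rise only one step per slot. If MLR ordering is weakened to stochastic dominance, the ratio is unbounded even for bounded $N$.

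## I. Introduction

A measure taken against a suspected virus variant or a suspected malicious device is sometimes a mistake. If the measure can be withdrawn, the mistake is paid for only until the data correct it. Otherwise it is paid for until the process ends or a real mutation occurs. Withdrawal is not a complete remedy, because an effective measure also suppresses the evidence on which the decision rests. This paper asks: *how much can an agent gain by being allowed to relax an intervention, and how often must it relax to obtain that gain?*

We work in the model of Zhang, Wei, Wang and Ying [1]. A mutation changes the observation distribution at an unknown time, and each intervention level moves the mutated distribution closer to the benign one. In [1] the level never decreases. Under this constraint, the authors compute a nearly optimal policy on a grid, derive closed-form thresholds, and evaluate both by their regret against an oracle. They also report an experiment in which dropping the constraint makes little difference to the total cost. They prove no bound on the effect of the constraint, and we know of none in later work.

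The classical theory of quickest change detection, due to Shiryaev [2] and Lorden [3], concerns a single irrevocable alarm. Its logarithmic delay bounds were extended by Lai [4] and by Tartakovsky and Veeravalli [5], and our delay lower bound uses their change-of-measure argument. The interaction between irreversibility and learning goes back to Arrow and Fisher [6] and Henry [7]. Ekström and Milazzo [8] study a detection problem with a monotone observation rate. Two-threshold switching, or hysteresis, is familiar from entry and exit problems [9]. These works do not bound the loss from irreversibility uniformly over a class of models.

Such a bound is delicate because actions affect information. An unrestricted agent can step down to collect evidence, and a monotone agent cannot imitate it. We compare the two through an inequality satisfied by every policy. It involves the statistical information whose integral is relative entropy [10], and it is combined with Blackwell's comparison of experiments [11].

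Our contributions, under the assumptions of Section III, are as follows.

**(1) Upper Bound:** With $k$ expected relaxations and unrestricted increases, a hysteresis policy comes within a factor $(1+o(1))\ln x/\ln\ln x$ of the unrestricted optimal regret, where $x=N/(k+1)$. In particular, $N$ relaxations give an absolute constant factor.

**(2) Matching Example:** A three-level instance attains this factor, including its leading constant. In that instance the closed-form rule of [1], when allowed to step down, has smaller regret than *every* monotone policy by a factor $(1-o(1))\ln N/\ln\ln N$.

**(3) Role of the Assumptions:** For $k=0$, a free initial level and highest level $A$, the one-step limit on increases adds at most $12AN/H$ to the ratio. This term is necessary up to a logarithmic factor. MLR ordering cannot be replaced by stochastic dominance.

These results are asymptotic, and they concern regret rather than total cost. They do not contradict the experiment in [1], whose horizon of 50 and relative entropy of about 0.1 correspond to $N\le 6$.

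## II. Motivating Examples

### A. Public Health Restrictions

An institution may impose a mild precaution when symptoms worsen and lift it when they subside. The precaution also makes a new variant harder to recognize. Frequent reversals erode compliance, so the institution limits their number.

### B. Throttling in Communication Networks

A provider may throttle a suspicious user and later restore the rate. A throttled attacker looks more like an ordinary user. The budget $k$ measures how often the provider is prepared to reverse its decision.

## III. Model

### A. Sequential Diffusion and Intervention Model

Fix $\rho,\lambda\in(0,1)$ and write $q=1-\lambda$. The horizon $T$ and the change-point $\tau$ are independent, with $\Pr(T>t)=\rho^t$ and $\Pr(\tau>t)=q^t$ for integers $t\ge0$.

At time $t\ge0$ the agent selects a level $a_t\in\{0,\dots,A\}$, using past observations and possibly private randomness. The next observation $z_{t+1}\in\{1,\dots,Z\}$ has distribution $\alpha$ if $t+1<\tau$, and $\beta_{a_t}$ otherwise. All probabilities are positive, and $\beta_A=\alpha$.

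The intervention costs satisfy $0=c_i^0\le\dots\le c_i^A$, and the propagation cost $c_p^z$ is nondecreasing in $z$. A policy $\mu$ has cost
$$C^\mu=\mathbb E\Big[c_i^{a_0}+\sum_{t=1}^{T-1}(c_p^{z_t}+c_i^{a_t})\Big]=\sum_{t\ge0}\rho^t\,\mathbb E\big[c_i^{a_t}+\rho c_p^{z_{t+1}}\big].\tag{1}$$

### B. Dominance Assumptions

Let $h_a=\sum_z(\beta_a(z)-\alpha(z))c_p^z$. As in [1], we assume:

- **MLR ordering:** $\beta_{a-1}(z)/\beta_a(z)$ is nondecreasing in $z$ for each $a\ge1$.
- **Stricter is better:** $c_i^a+h_a$ is strictly decreasing in $a$.

The *local intervention* assumption of [1] further requires $\gamma\delta\le\sum_{z\ge j}(\beta_{a-1}(z)-\beta_a(z))\le\delta$ for all $a\ge1$ and $j\ge2$. Here $\delta$ is small and $\gamma\in(0,1)$. Our examples satisfy it, and our upper bounds do not need it.

### C. Problem Formulation

The oracle of [1, Theorem 3] knows $\tau$ and $T$. It plays $A$ when $\tau-1\le t\le T-2$ and idles otherwise. Subtracting its cost from (1) gives the regret
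$$R^\mu=\sum_{t\ge0}\rho^t\,\mathbb E\big[c_i^{a_t}1_{\{\tau>t+1\}}+r_{a_t}1_{\{\tau\le t+1\}}\big],\tag{2}$$
where
$$r_a=c_i^a+\rho h_a-\rho c_i^A=(1-\rho)c_i^a+\rho(c_i^a+h_a-c_i^A)\ge0.\tag{3}$$

A *relaxation* is a time $1\le t<T$ with $a_t<a_{t-1}$. For $k\in[0,\infty]$, let $R_k^*$ be the infimum of the regret over policies with at most $k$ relaxations in expectation. Let $R^*_{\rm step}$ be the infimum under the constraint of [1, Problem 1],
$$a_{t-1}\le a_t\le a_{t-1}+1\qquad(t\ge1).\tag{4}$$
As in the statement of that problem, $a_0$ is unrestricted. Clearly $R_\infty^*\le R_k^*\le R_0^*\le R^*_{\rm step}$.

**Problem 1 (Price of Irreversibility).** Determine the worst-case values of $R_k^*/R_\infty^*$ and $R^*_{\rm step}/R_\infty^*$.

The answer is expressed through
$$H=\mathbb E\min\{T,\tau\}=\frac1{1-\rho q},\qquad D=D(\beta_0\|\alpha),\qquad N=1+H\min\{1,D\},\tag{5}$$
where $D(\cdot\|\cdot)$ is relative entropy in nats. Note that $\lambda\le1/H$ and $1-\rho\le1/H$.

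## IV. An Occupation-Measure Approach to Quickest Intervention

This section derives the inequalities that let us compare two policies. All proofs are in the appendix.

### A. Belief Formulation

Define Shiryaev's statistic by
$$S_0=1,\qquad S_{t+1}=1+S_t\frac{\beta_{a_t}(z_{t+1})}{q\,\alpha(z_{t+1})}.\tag{6}$$
The posterior odds of $\{\tau\le t+1\}$ at time $t$ are $\lambda S_t/q$.

Let $P_\infty$ be the law under which every observation has distribution $\alpha$. The *occupation measure* $\nu$ of a policy is the law of $(a_t,S_t)$ under $P_\infty$ at an independent random time. That time equals $t$ with probability $w_t=(\rho q)^t/H$. We also use $\nu$ for other events at that time. Put $b_a=qc_i^a/\lambda$ and
$$d_a(\sigma)=\min\{1,\sigma\}-\rho\sum_z\min\{\beta_a(z),\sigma q\alpha(z)\},\qquad\sigma>0.$$

**Lemma 1.** *Every policy satisfies*
$$\frac{R^\mu}{\lambda H}=\int(b_a+r_aS)\,d\nu,\qquad\int S\,d\nu=\frac1{1-\rho},\tag{7}$$
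*and, for every $M>0$,*
$$\nu(S\le M)\le\int S\,d_a(M/S)\,d\nu\le1.\tag{8}$$

We call $R^\mu/(\lambda H)$ the *normalized regret*. The terms $b_a$ and $r_aS$ give its pre-change and post-change parts.

### B. Structural Results for All Policies

Define
$$I_a(y)=\int_{-\infty}^y d_a(e^\ell)\,d\ell,\qquad I_a=I_a(1).$$
By part (iii) below, $I_a(y)$ is a relative entropy in which a single observation can contribute at most $y+1$.

**Lemma 2.** *We have $d_a\ge0$. For $y\ge1$, $s\ge0$ and $u\in\mathbb R$:*

*(i) $I_a(y)$ is nonincreasing in $a$, $I_a(y)\le yI_a$, and $1/H\le I_a\le4N/H$.*

*(ii) $I_a(-s)\le e^{-s}I_a(0)$ and $I_a(u)-I_a(u-y)\le\min\{1,e^u\}I_a(y)$.*

*(iii) Let $\varphi_y(L)=\ln L$ for $L\le e^y$, and $\varphi_y(L)=y+1-e^y/L$ otherwise. Then*
$$I_a(y)=(1-\rho)(y+1)+\rho\sum_z\beta_a(z)\,\varphi_y\Big(\frac{\beta_a(z)}{q\alpha(z)}\Big).\tag{9}$$

Integrating (8) over $M$ gives the next three bounds.

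**Lemma 3.** *For every policy, $M>0$, $0<B'\le B$ and $y\ge1$,*
$$\int_{S\ge M}I_a\,d\nu\le\frac9M,\tag{10}$$
$$\int_{B'\le S\le B}S\,I_a(y)\,d\nu\le\frac{\ln(B/B')+2y}{1-e^{-y}},\tag{11}$$
$$\int\min\{S,Me^y\}\,I_a(y)\,d\nu\ge y\,\nu(S\le M).\tag{12}$$

## V. A Hysteresis Policy with a Provable Guarantee

We now convert an arbitrary reference policy into one with few relaxations. Inequality (12) bounds from below the information that the reference policy pays for. Inequality (11) bounds from above the information that the new policy pays for.

### A. Selecting the Intervention Levels

For $x\ge x_0$, set
$$\epsilon=\frac1{\ln\ln x},\qquad y_0=\ln\ln x-4\ln\ln\ln x,\qquad y_j=2^jy_0.$$
The absolute constant $x_0$ is chosen so that $\epsilon\le1/10$ and $y_0\ge2$.

Let $\nu$ be the occupation measure of the reference policy, and let $Q$ be any number larger than its normalized regret. Choose a quantile $M\ge1$ with $\nu(S\le M)\ge1-\epsilon$ and $\nu(S\ge M)\ge\epsilon$. Put $r_{\min}=\min_ar_a$ and
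$$\mathcal A_j=\{a:\ b_a\le QMI_ae^{y_j}/\epsilon\}.\tag{13}$$

**Lemma 4.** *(i) Every $a\in\mathcal A_j$ has $b_a\le18Qe^{y_j}/\epsilon^2$.*

*(ii) Some level $g_*$ has $b_{g_*}+r_{g_*}M\le Q/\epsilon$. Also, $r_{\min}\le(1-\rho)Q$.*

*(iii) There are an integer $K\ge1$, levels $g_0\le\dots\le g_K$ with $g_j\in\mathcal A_j$, and weights $v_0,\dots,v_{K-1}\ge0$ such that*
$$r_{g_j}=r_{\min}+\sum_{i=j}^{K-1}v_iI_{g_j}(y_i)\quad(0\le j\le K),\qquad\sum_{i=0}^{K-1}v_iy_i\le\frac Q{1-2\epsilon}.\tag{14}$$

### B. Hysteresis Policy Based on the Selected Levels

A *switch* has thresholds $(B',B)$ with $0\le B'<B$ and $B>1$. It starts off. It turns on when it is off and $S_t\ge B$, and it turns off when it is on and $S_t\le B'$. The following is a discounted version of Doob's upcrossing argument.

**Lemma 5.** *Under every policy,*
$$\mathbb E_\infty\sum_{t\ge1}(\rho q)^t1_{\{\text{the switch turns on at }t\}}\le\frac H{B-B'}.$$
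*Under the true law, the expected number of times it turns off before $T$ is at most $(H+B')/(B-B')$.*

**Algorithm 1 (Hysteresis Policy with Budget $k$).**

1. If $k<2$, set $G=H$. Give switch $j=1,\dots,K$ the thresholds $(0,Ge^{3y_j})$.
2. If $k\ge2$, set $G=\max\{H/k,M\}$. Give switch $j=1,\dots,K$ the thresholds $(Ge^{2y_j},Ge^{3y_j})$. If also $M>H/k$, add a switch 0 with thresholds $(M,10M)$.
3. At each time $t$, update $S_t$ and the switches. Let $J_t$ be the largest $j\ge1$ whose switch is on, or 0 if there is none.
4. If switch 0 exists and is off, the policy is in *standby* and plays $g_*$. Otherwise it plays $g_{J_t}$.

The guarantee of this policy is
$$F(x)=\frac{\ln(12x)/y_0+9}{(1-2\epsilon)(1-e^{-y_0})}+\frac{20e^{y_0}}{\epsilon^2}=(1+o(1))\frac{\ln x}{\ln\ln x},\tag{15}$$
where the last step uses $e^{y_0}/\epsilon^2=\ln x/(\ln\ln x)^2$.

**Theorem 1.** *Under the assumptions of Section III, if $0\le k<\infty$ and $x\ge\max\{x_0,N/(k+1)\}$, then*
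$$R_k^*\le F(x)\,R_\infty^*.$$

For $k=0$, the policy can be made to satisfy (4) by climbing toward $g_{J_t}$ one level at a time.

**Corollary 1.** *Under the same assumptions, with $a_0$ unrestricted,*
$$R^*_{\rm step}\le\Big(F(\max\{x_0,N\})+\frac{12AN}H\Big)R_\infty^*.$$

Since $N/H\le2$, the extra term is at most $24A$.

## VI. Lower Bounds

### A. Lower Bound on the Delay

A policy that rarely relaxes can rarely leave level 0 before the change. It must therefore be slow to leave level 0 after the change.

**Lemma 6.** *Let a policy have at most $k$ expected relaxations, and put $p=\nu(a\ge1)$. Let $\ell_i$ be the $i$-th partial sum of independent copies of $\ln(\beta_0(z)/\alpha(z))$ with $z\sim\beta_0$. For every integer $n\ge1$ and real $\theta$,*
$$\int_{a=0}S\,d\nu\ge n\rho^n(1-p-\Delta),\qquad\Delta=\frac{e^\theta(k+1)n}{H(\rho q)^n}+\Pr\Big(\max_{1\le i\le n}\ell_i>\theta\Big).$$

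### B. A Matching Example in the "Local Intervention" Regime

Let $0<\delta\le1/8$ and let $A\ge2$ be even. Take $Z=2$, $c_p=(0,1)$, and
$$\beta_a=\big(\tfrac12-h_a,\tfrac12+h_a\big),\qquad h_a=2\delta(1-a/A).$$
For a parameter $W>0$, put
$$c=\frac{\lambda\delta W}{qD},\qquad c_i^a=\begin{cases}2ac/A,&a\le A/2,\\ c+\rho(\delta-h_a),&a\ge A/2.\end{cases}\tag{16}$$

The idea is simplest for $A=2$, with normalized regret measured in units of $\delta/D$. Level 1 removes almost all post-change regret and is still informative. Holding it throughout the pre-change phase costs $W$. A monotone agent either pays this amount or waits for about $\ln N$ nats of evidence, at unit cost per nat. An agent that can step down needs only about $\ln W$ nats. The choice $W=\ln N$ gives the claimed ratio.

**Theorem 2.** *Take $A=2$, any $\rho,\lambda\in(0,1)$, any $0<\delta\le1/8$, and any finite $k\ge0$. Put $x=N/(k+1)$ and $W=\ln x$. For sufficiently large $x$, instance (16) satisfies all assumptions of Section III, including local intervention for every $\gamma\in(0,1)$. As $x\to\infty$, uniformly in the other parameters,*
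$$R_k^*\ge(1-o(1))\frac{\ln x}{\ln\ln x}\,R^{\bar\mu}.$$
*Here $\bar\mu$ applies the closed-form thresholds of [1, Algorithm 2] to the current belief in each slot, stepping down when the belief falls. It uses only levels 0 and 1.*

Thus $\delta$ can be arbitrarily small, provided that $H\delta^2/(k+1)$ is large. For given $k$ and large $x$, we can choose $H$ so that $N=(k+1)x$. Theorems 1 and 2 and Corollary 1 therefore give the following.

**Corollary 2.** *Over instances of Section III with $R_\infty^*>0$ and $N\le(k+1)x$,*
$$\sup\frac{R_k^*}{R_\infty^*}=(1+o(1))\frac{\ln x}{\ln\ln x}\qquad(x\to\infty),$$
*uniformly in finite $k\ge0$. The same formula holds for $\sup R^*_{\rm step}/R_\infty^*$ over such instances with $N\le x$ and $A\le A_{\max}$, for any fixed $A_{\max}\ge2$.*

### C. Necessity of the Assumptions

**Theorem 3.** *(i) In instance (16), take $W=AD$. If $AD\to\infty$ and $A/H\to0$, then $AN/H\sim AD$ and*
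$$R^*_{\rm step}/R_\infty^*=\Omega\big(AD/\ln(AD)\big).$$

*(ii) Suppose that MLR ordering is replaced by first-order stochastic dominance of $\beta_{a-1}$ over $\beta_a$. For every sufficiently small $\delta$, there is an instance with $A=2$, $Z=3$ and $N=O(1)$ such that $R_0^*/R_\infty^*=\Omega(\delta^{-1/2})$. It satisfies the other assumptions, including local intervention with parameters $2\delta$ and $\gamma=1/2$.*

For example, part (i) with $\delta=1/8$ and $H=A^2$ gives a ratio $\Omega(A/\ln A)$, while Corollary 1 gives $O(A)$.

## VII. Conclusion

Under MLR ordering, forbidding relaxation multiplies the optimal regret of quickest intervention by $(1+o(1))\ln N/\ln\ln N$ in the worst case. A budget of $k$ relaxations replaces $N$ by $N/(k+1)$. Hence $N^{o(1)}$ relaxations leave the worst-case factor asymptotically unchanged, and order $N$ relaxations are necessary and sufficient for a constant factor. For the separate limit of one increase per slot, a logarithmic gap remains when the number of levels grows.

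## Appendix

### Proof of Lemma 1

Consider the history up to time $t$. Its densities relative to $P_\infty$, jointly with the two possible states, are
$$q^{t+1}\ \text{ for }\{\tau>t+1\},\qquad\lambda q^tS_t\ \text{ for }\{\tau\le t+1\}.\tag{17}$$
The second formula holds at $t=0$. Passing to $t+1$ multiplies it by $\beta_{a_t}(z_{t+1})/\alpha(z_{t+1})$ and adds $\Pr(\tau=t+2)=\lambda q^{t+1}$, which agrees with (6).

Substituting (17) into (2) gives the first identity in (7). The second follows from
$$\lambda H\int S\,d\nu=\sum_{t\ge0}\rho^t(1-q^{t+1})=\frac{\lambda H}{1-\rho}.$$

By (6) and the definition of $d_a$,
$$\rho q\,\mathbb E_\infty\big[\min\{S_{t+1}-1,M\}\mid a_t,S_t\big]=\min\{S_t,M\}-S_td_{a_t}(M/S_t).$$
Take expectations, multiply by $w_t$, and sum over $t$. Since $S_0-1=0$, we obtain
$$\int S\,d_a(M/S)\,d\nu=\int\big(\min\{S,M\}-\min\{S-1,M\}\big)\,d\nu.$$
The last integrand lies in $[0,1]$ and equals 1 when $S\le M$. This proves (8). ∎

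### Proof of Lemma 2

The definition of $d_a$ gives three facts:

- $d_a\ge0$, and $\sigma/H\le d_a(\sigma)\le\sigma$ on $(0,1]$.
- $d_a(\sigma)$ is nonincreasing on $[1,\infty)$.
- $d_a(\sigma)/\sigma=1-\rho\sum_z\min\{\beta_a(z)/\sigma,q\alpha(z)\}$ is nondecreasing on $(0,1]$.

The first fact gives $I_a\ge1/H$, and the second gives $I_a(y)\le yI_a$. The third gives $d_a(e^{\ell-s})\le e^{-s}d_a(e^\ell)$ for $\ell\le0$. Integrating proves the first bound in (ii).

That bound implies the second bound in (ii) when $u\le0$. For $0\le u\le y$, use $I_a(u)\le I_a(y)$. For $u>y$, the second fact shows that the integral over $[u-y,u]$ is at most the integral over $[0,y]$.

For (iii), note that $\int_{-\infty}^y\min\{1,e^\ell/L\}\,d\ell=y+1-\varphi_y(L)$. Apply this with $L=1$ and with $L=\beta_a(z)/(q\alpha(z))$.

Next we prove monotonicity in $a$. The ratio $\beta_a/\alpha$ is nondecreasing by MLR ordering. Hence, for $\kappa>0$, the set $U=\{z:\beta_a(z)>\kappa\alpha(z)\}$ is an upper set. MLR ordering implies stochastic dominance, so
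$$\sum_z(\beta_a-\kappa\alpha)^+(z)=\beta_a(U)-\kappa\alpha(U)\le\beta_{a-1}(U)-\kappa\alpha(U)\le\sum_z(\beta_{a-1}-\kappa\alpha)^+(z).$$
Since $\sum_z\min\{\beta_a,\kappa\alpha\}=1-\sum_z(\beta_a-\kappa\alpha)^+$, this gives $d_a\le d_{a-1}$.

Finally, $\varphi_1(L)\le\min\{2,\ln L\}$. Thus (9) gives both $I_0\le2$ and $I_0\le2(1-\rho)+D+\rho\ln(1/q)$. If $\lambda\le1/2$, then $\ln(1/q)\le2\lambda$, so $HI_0\le\min\{2H,2+HD\}\le2N$. If $\lambda>1/2$, then $H<2$ and $HI_0<4\le4N$. ∎

### Proof of Lemma 3

Apply the upper bound in (8) at $Me^u$ and integrate against $e^{-|u|}du$. Substitute $\ell=u-\ln(S/M)$. When $S\ge M$, we have $e^{-|u|}\ge e^{-|\ell|}M/S$. Keeping only $S\ge M$ and $|\ell|\le1$, and using Lemma 2(ii), gives
$$2\ge\frac Me\int_{S\ge M}\big(I_a(1)-I_a(-1)\big)\,d\nu\ge\frac{M(1-e^{-1})}e\int_{S\ge M}I_a\,d\nu.$$
Since $2e/(1-e^{-1})<9$, this proves (10).

For (11), integrate the upper bound in (8) against $dM/M$ over $[B'e^{-y},Be^y]$. When $B'\le S\le B$, the variable $\ln(M/S)$ covers $[-y,y]$. The inner integral is therefore at least $I_a(y)-I_a(-y)\ge(1-e^{-y})I_a(y)$.

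For (12), integrate the lower bound in (8) in the same way over $[M,Me^y]$. The inner integral is $I_a(u)-I_a(u-y)$ with $e^u=Me^y/S$. Now apply Lemma 2(ii). ∎

### Proof of Lemma 4

(i) The claim is immediate if $b_a\le2Q/\epsilon$. Otherwise, by (7), the levels $a,\dots,A$ have total $\nu$-mass at most $\epsilon/2$. So the event that $S\ge M$ and the level is below $a$ has mass at least $\epsilon/2$. Every level $a'<a$ has $I_{a'}\ge I_a$. Hence (10) gives $MI_a\le18/\epsilon$, and (13) gives the claim.

(ii) The integral of $b_a+r_aM$ over $\{S\ge M\}$ is at most $Q$, and this event has mass at least $\epsilon$. This gives $g_*$. The bound on $r_{\min}$ follows from (7).

(iii) Put $n_a=\int S\,1_{\{\text{level}=a\}}\,d\nu$, so that $\sum_an_ar_a\le Q$. Apply (12) with $y=y_j$. For $a\notin\mathcal A_j$, the integrand is at most $Me^{y_j}y_jI_a\le\epsilon y_jb_a/Q$. These levels contribute at most $\epsilon y_j$ in total. Therefore
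$$\sum_{a\in\mathcal A_j}n_aI_a(y_j)\ge(1-2\epsilon)y_j.\tag{18}$$

The ratio $b_a/I_a$ is nondecreasing in $a$ and vanishes at $a=0$. The sets $\mathcal A_j$ are thus nonempty, nested initial segments of $\{0,\dots,A\}$. Choose $K\ge1$ so that $\mathcal A_K$ contains every level.

We construct a dual solution to the covering constraints (18) greedily, from $j=K$ downward. Write
$$s_j(a)=r_a-r_{\min}-\sum_{i=j}^{K-1}v_iI_a(y_i).$$
We maintain $s_j\ge0$ on $\mathcal A_j$ and $s_j(g_j)=0$. Start with a level $g_K$ that minimizes $r_a$. Given $s_{j+1}$, set
$$v_j=\min_{a\in\mathcal A_j}\frac{s_{j+1}(a)}{I_a(y_j)}\ge0,$$
and let $g_j$ attain the minimum. If $g_{j+1}\in\mathcal A_j$, it attains the minimum and we take $g_j=g_{j+1}$. Otherwise $g_j<g_{j+1}$, because $\mathcal A_j$ is an initial segment. This proves monotonicity and the identities in (14).

For each $a$, use $s_j(a)\ge0$ at the first $j$ with $a\in\mathcal A_j$. Together with (18), this gives
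$$(1-2\epsilon)\sum_{i<K}v_iy_i\le\sum_an_a\sum_{i<K:\,a\in\mathcal A_i}v_iI_a(y_i)\le\sum_an_ar_a\le Q.\qquad∎$$

### Proof of Lemma 5

Let $U$ be the discounted count in the statement, and let $U'$ be the corresponding count of turn-offs. Each turn-off follows its own turn-on, so $U'\le U\le H$.

Put $X_t=S_t$ when the switch is off and $X_t=0$ when it is on. We have $\rho q\,\mathbb E_\infty[S_{t+1}\mid\text{past}]=\rho q+\rho S_t$. A turn-on removes at least $B$ from $X$, and a turn-off adds at most $B'$. Hence
$$\rho q\,\mathbb E_\infty X_{t+1}\le\mathbb E_\infty X_t+\rho q\big[1-BP_\infty(\text{turns on at }t+1)+B'P_\infty(\text{turns off at }t+1)\big].$$
Multiply by $(\rho q)^t$ and sum. Since $X_0=1$ and $X_t\ge0$, we get $0\le H-BU+B'U'$. Thus $U\le H/(B-B')$.

By (17), a history ending in a turn-off at time $t$ has density at most $q^t(1+\lambda B')$. The expected number of turn-offs before $T$ is therefore at most $(1+\lambda B')U'$. Now use $\lambda H\le1$. ∎

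### Proof of Theorem 1

Let $\nu'$ be the occupation measure of Algorithm 1. A switch that is on has $S_t>B'$, and a switch that is off has $S_t<B$. In particular, $J_t=0$ in standby.

*Relaxations.* If $k<2$, no switch ever turns off, and the policy is monotone.

Suppose $k\ge2$. A relaxation requires a switch $j\ge1$ to turn off or switch 0 to change state. Every lower threshold satisfies $H\le kB'$. By Lemma 5, switch $j\ge1$ turns off at most $(k+1)/(e^{y_j}-1)$ times in expectation, and switch 0 at most $(k+1)/9$ times. Switch 0 turns on at most once more than it turns off. Since $y_1\ge4$, the expected number of relaxations is at most
$$1+(k+1)\Big(\frac29+\sum_{j\ge1}\frac1{e^{y_j}-1}\Big)\le1+\frac{k+1}3\le k.$$

*Standby.* Here $S<10M$. By Lemma 4(ii), standby contributes at most $10Q/\epsilon$ to the normalized regret.

*Pre-change regret outside standby.* By Lemma 4(i), the event $J=0$ contributes at most $18Qe^{y_0}/\epsilon^2$. Now let $j\ge1$.

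If $k<2$, switch $j$ stays on once it is on. The $\nu'$-probability that it is on therefore equals the discounted count in Lemma 5, which is at most $e^{-3y_j}$. Thus $b_{g_j}\nu'(J=j)\le18Qe^{-2y_j}/\epsilon^2$.

If $k\ge2$, then $S>Ge^{2y_j}$ on $\{J=j\}$. By (13), (10) and $M\le G$,
$$b_{g_j}\nu'(J=j)\le\frac{QMe^{y_j}}\epsilon\cdot\frac9{Ge^{2y_j}}\le\frac{9Qe^{-y_j}}\epsilon.$$
In both cases the sum over $j\ge1$ is at most $Q/\epsilon^2$.

*Post-change regret outside standby.* For $0\le j<K$, let $E_j$ be the event that the policy is not in standby and $J\le j$. By (14), (7) and Lemma 4(ii), this part of the normalized regret is at most
$$Q+\sum_{j<K}v_j\int_{E_j}S\,I_a(y_j)\,d\nu'.\tag{19}$$
On $E_j$, switch $j+1$ is off, so $S<Ge^{6y_j}$.

If switch 0 exists, then $S>M=G$ on $E_j$. By (11), the integral in (19) is at most $8y_j/(1-e^{-y_0})$.

Otherwise, either $k<2$ and $G=H$, or $k\ge2$ and $G=H/k$. Lemma 2(i) and $N\le(k+1)x$ give $GI_0\le12x$. The region $S<G/(12x)$ therefore contributes at most $y_j$. Apply (11) to the remaining region. In all cases,
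$$\int_{E_j}S\,I_a(y_j)\,d\nu'\le y_j+\frac{\ln(12x)+8y_j}{1-e^{-y_0}}\le y_j\,\frac{\ln(12x)/y_0+9}{1-e^{-y_0}}.$$

Insert this bound and (14) into (19), and add the other contributions. Since $1+10/\epsilon+1/\epsilon^2\le2e^{y_0}/\epsilon^2$, the normalized regret is at most $F(x)Q$. Taking the infimum over $Q$ and over reference policies completes the proof. ∎

### Proof of Corollary 1

Use the switches for $k=0$ and $x=\max\{x_0,N\}$. Play $a_0=g_0$ and $a_t=\min\{a_{t-1}+1,g_{J_t}\}$, computing $S_t$ from the levels actually played. This policy satisfies (4).

Lemmas 3 and 5 hold for every policy, and $b_{a_t}\le b_{g_{J_t}}$. The preceding proof therefore gives the bound $F(x)Q$ for all normalized regret except the post-change regret of slots with $a_t<g_{J_t}$. The level rises in each such slot, so there are at most $A$ of them.

By Lemmas 2(i) and 4, every $j$ satisfies
$$r_{g_j}\le\frac QH+\frac{I_0Q}{1-2\epsilon}\le\frac{6NQ}H.$$
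The last expression in (3) has two nonnegative terms, one nondecreasing in $a$ and one decreasing. Hence $r_a\le r_{g_j}+r_{g_0}\le12NQ/H$ whenever $g_0\le a\le g_j$.

In (2), a post-change slot has weight at most $\rho^{\tau-1}$, and $\mathbb E\rho^{\tau-1}=\lambda H$. The exceptional slots thus add at most $12ANQ/H$ to the normalized regret. ∎

### Proof of Lemma 6

Let $P_s$ be the law conditional on $\tau=s+1$. Conditioning on $\tau$ and using (17) gives, for any function $f$ of the level,
$$\int f(a)S\,d\nu=\sum_{s\ge0}w_s\sum_{i\ge0}\rho^i\,\mathbb E_sf(a_{s+i}).\tag{20}$$
Call $t$ a *departure* if $a_{t-1}=0<a_t$. Let $V_s$ be the event that $a_s=0$ and a departure occurs in $\{s+1,\dots,s+n\}$. The level $a_s$ has the same law under $P_s$ and $P_\infty$, so
$$\int_{a=0}S\,d\nu\ge n\rho^n\Big(1-p-\sum_sw_sP_s(V_s)\Big).$$

On $\{a_s=0\}$, the observations from time $s+1$ through the first departure are drawn from $\beta_0$ under $P_s$. Split $V_s$ according to whether their log-likelihood ratio at that departure exceeds $\theta$. This gives
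$$P_s(V_s)\le e^\theta P_\infty(V_s)+\Pr\Big(\max_{1\le i\le n}\ell_i>\theta\Big).$$
A union bound gives
$$\sum_sw_sP_\infty(V_s)\le\frac n{H(\rho q)^n}\sum_{t\ge1}(\rho q)^tP_\infty(t\text{ is a departure}).$$
The last sum is the expected number of departures before $\min\{T,\tau\}$. Any two consecutive departures are separated by a relaxation, so it is at most $k+1$. ∎

### Proof of Theorem 2

*The instance.* We first treat (16) for any even $A$, in the limit
$$W\to\infty,\qquad W/(HD)\to0.\tag{21}$$
Pinsker's inequality and the chi-square bound give $8\delta^2\le D\le16\delta^2\le1/4$. Thus $N=1+HD$ and $H\to\infty$. Consequently $\rho,q\to1$ and $c/\delta\le W/(qHD)\to0$.

MLR ordering holds because $h_a$ decreases. Consecutive tail probabilities differ by exactly $2\delta/A$. Stricter is better once $c<\delta$.

Put $m=A/2$. Then
$$b_m=\delta W/D,\qquad r_0=(1+o(1))\delta,\qquad r_m=(1-\rho)(c+\rho\delta).$$
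Eventually $\beta_a(z)/(q\alpha(z))\le e$ for all $a$ and $z$. Then (9) gives $I_a(y)\ge D(\beta_a\|\alpha)$ for $y\ge1$. In particular, $I_0(y)\ge D$ and $I_m\ge2\delta^2\ge D/8$.

*A policy that relaxes.* Let $\bar\mu$ play $m$ when
$$S_t\ge B:=\frac{b_m}{\rho\delta-c}=(1+o(1))\frac WD,$$
and play 0 otherwise. By (10), its normalized pre-change regret is at most $9b_m/(BI_m)\le72\delta/D$. By (7), its normalized post-change regret at level $m$ is at most $c+\rho\delta\le2\delta$.

For level 0, split at $S=1/D$ and apply (11) with $y=\sqrt{\ln W}$:
$$\int_{S<B}S\,d\nu\le\frac1D+\frac{\ln(BD)+2y}{(1-e^{-y})D}=(1+o(1))\frac{\ln W}D.$$
Therefore
$$\frac{R^{\bar\mu}}{\lambda H}\le(1+o(1))\frac{\delta\ln W}D.\tag{22}$$

The thresholds of [1, Algorithm 2] compare the posterior probability of $\{\tau\le t+1\}$ with $(c_i^a-c_i^{a-1})/(\rho(h_{a-1}-h_a))$. For $A=2$, these values are $c/(\rho\delta)$ and 1. The first is reached exactly when $S_t\ge B$, and the second is never reached. So $\bar\mu$ is the policy named in the theorem.

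*Policies with budget $k$.* Now let $A=2$ and $W=\ln x$. Condition (21) holds because $HD=N-1\ge x-1$. In Lemma 6, take
$$n=\big\lfloor(W-2W^{2/3})/D\big\rfloor,\qquad\theta=W-W^{2/3}.$$
The increments of $\ell_i$ have mean $D$ and absolute value at most $8\delta$. Their variance is thus at most $8D$. Kolmogorov's maximal inequality gives
$$\Pr\Big(\max_{i\le n}\ell_i>\theta\Big)\le\frac{8nD}{W^{4/3}}\le8W^{-1/3}.$$

Also $n/H\to0$, so $(\rho q)^n\to1$ and $\rho^n\to1$. Since $(k+1)n/H\le2W/x$, the first term of $\Delta$ is $O(We^{-W^{2/3}})$. Hence $\Delta\to0$.

By (7), every policy with at most $k$ expected relaxations has normalized regret at least
$$pb_1+r_0n\rho^n(1-p-\Delta)\ge(1-o(1))\frac{\delta W}D.$$
Dividing by (22) proves the theorem. All error terms are bounded by functions of $x$ alone that tend to zero. ∎

### Proof of Theorem 3

(i) With $W=AD$, condition (21) holds. So (22) bounds the unrestricted normalized regret by $(1+o(1))\delta\ln(AD)/D$.

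Consider a policy satisfying (4), and put $p=\nu(a\ge A/4)$. These levels have $b_a\ge b_m/2=\delta A/2$. If $a_s<A/4$, then $a_{s+i}\le3A/8$ for $0\le i\le A/8$. At such levels $h_a\ge5\delta/4$, so eventually
$$r_a\ge\rho(h_a-c-\rho\delta)\ge\delta/5.$$
Since $\rho^{A/8}\to1$, equations (7) and (20) show that the normalized regret is at least
$$p\,\delta A/2+(1-p)(1-o(1))\,\delta A/40=\Omega(\delta A).$$
This gives the stated ratio. Finally, $AN/H=AD+A/H\sim AD$.

(ii) Take $\rho=q=1-\delta^2$, $c_p=(0,0,1)$, $c_i=(0,\delta,\delta+\rho\delta)$, and
$$\alpha=\beta_2=\Big(\frac{1-\delta^3}2,\ \delta^3,\ \frac{1-\delta^3}2\Big),\qquad\beta_1=\alpha+\delta(-2,1,1),\qquad\beta_0=\alpha+\delta(-3,0,3).$$
All consecutive tail differences are $\delta$ or $2\delta$. The values of $c_i^a+h_a$ are $3\delta$, $2\delta$ and $(1+\rho)\delta$. So the stated assumptions hold.

We have $H=\Theta(\delta^{-2})$, $D=O(\delta^2)$ and $|\ln(\beta_0/\alpha)|=O(\delta)$. In particular, $N=O(1)$. Moreover, $b_1=q/\delta$, $r_0=\Theta(\delta)$ and $r_1\le2(1-\rho)\delta$.

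Lemmas 1 and 6 do not use MLR ordering. Apply Lemma 6 with $k=0$, $\theta=1$ and $n=\lfloor\eta/\delta^2\rfloor$. The first term of $\Delta$ is $O(\eta)$, and so is the second, by Kolmogorov's inequality. Thus $\Delta\le1/2$ for a small absolute constant $\eta>0$. Every monotone policy then has normalized regret at least
$$pb_1+r_0n\rho^n(1/2-p)^+=\Omega(1/\delta).$$

Now consider the policy that plays level 1 with probability $\sqrt\delta$ in each slot, and level 0 otherwise. Once it observes symbol 2, it stays at level 1. It has $\nu(a=1)\le\sqrt\delta+H\delta^3=O(\sqrt\delta)$.

After the change, each slot produces symbol 2 with conditional probability at least $\delta^{3/2}$. Hence (20) gives $\int_{a=0}S\,d\nu\le\delta^{-3/2}$. The normalized regret of this policy is at most
$$O(b_1\sqrt\delta)+r_0\delta^{-3/2}+\frac{r_1}{1-\rho}=O(\delta^{-1/2}).$$
Therefore $R_0^*/R_\infty^*=\Omega(\delta^{-1/2})$. ∎
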